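# On the spectral gap and the PageRank ranking for non-reversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the PageRank vector $\pi^\top=\pi^\top P$ of an irreducible stochastic $n\times n$ matrix $P$ with eigenvalue gap $\alpha$. Reversibility is not assumed. In this generality the mixing time can be of order $n/\alpha$, so the usual analysis of Markov Chain Monte Carlo (MCMC) gives no estimate sublinear in $n$. We show that the gap nevertheless controls the ranking. The main result is an inequality for the mean hitting times $m_{ab}$ within any set $H$ of $h\ge2$ states:

$$\sum_{a,b\in H}\pi_a\pi_b\,m_{ab}\le\frac{112}{\alpha}\cdot\frac{h\ln n}{\ln h}.$$

It is sharp up to an absolute constant for all $n$, $h$ and $\alpha\le1/2$. It implies that MCMC, started from a page of PageRank at least $\varepsilon$, finds $\pi$ up to a scalar factor with accuracy $\varepsilon$ and constant confidence. This takes $O(\alpha^{-1}\varepsilon^{-2}\ln n)$ steps in $l_\infty$ and $O(\alpha^{-1}\varepsilon^{-3}\ln n/\ln\varepsilon^{-1})$ steps in $l_2$. For $\alpha\le1/2$, small $\varepsilon$ and $n\ge\varepsilon^{-3}$, both estimates are optimal among all algorithms that sample transitions. Such algorithms need $\Omega(n/\alpha)$ samples if the scalar factor is also required, or if no starting page is given.

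## 1. Introduction

The method of Brin and Page [2], [3] ranks web pages by the components of the probability vector that solves $\pi^\top=\pi^\top P$. Here $P$ is the transition matrix of a walk along the links between $n\ge2$ pages. Throughout, $P$ is irreducible and has eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$.

When $n$ is too large for matrix-vector products, one can simulate the walk and count visits. Gasnikov and Dmitriev [1] study this method under the spectral gap condition

$$|\lambda_i|\le1-\alpha,\qquad i=2,\dots,n,\qquad 0<\alpha\le1. \tag{SG}$$

Their estimate is $O(\alpha^{-1}\varepsilon^{-2}\ln(n/\sigma))$ steps for accuracy $\varepsilon$ in $l_2$ with probability $1-\sigma$. In the derivation, quantities defined by conductance and curvature are replaced by $\alpha$. They note that this is legitimate for reversible chains and needs reservations otherwise. Since links are directed, the non-reversible case is the one that matters for PageRank. We determine what the reservations are.

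Known results suggest that little should survive. A non-reversible chain with uniform $\pi$ and $\lambda_2=\dots=\lambda_n=0$ can have mixing time of order $n$ [4]. But a ranking does not change when $\pi$ is multiplied by a number. We therefore measure the error of a vector $y$ by

$$\rho_q(y)=\min_{c\ge0}\|cy-\pi\|_q .$$

Suppose that one page with PageRank at least $\varepsilon$ is known. We prove that, under (SG), the number of sampled transitions needed for $\rho_\infty(y)\le\varepsilon$ or $\rho_2(y)\le\varepsilon$ grows like $\ln n$. The number needed for $\|y-\pi\|_\infty\le\varepsilon$ grows at least like $n$.

**Remark 1.** If $\rho_\infty(y)\le\varepsilon$, then $y$ orders correctly every two pages whose PageRanks differ by more than $2\varepsilon$.

**Remark 2.** All our upper bounds use only the weaker condition $|1-\lambda_i|\ge\alpha$, $i\ge2$, so they also cover periodic chains. All our lower bounds use matrices that satisfy (SG) itself.

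The paper is organized as follows. Section 2 compares the known estimates with the new ones. Section 3 states the hitting-time inequality and derives a bound on the ranking error in terms of the residual. Section 4 applies the inequality to MCMC. The algorithm there is essentially that of [1], and its analysis is new. Section 5 gives the lower bounds. The theorems are proved in the Appendix.

## 2. Review and discussion of previously known and new estimates

In the table, "Complexity" is the number of sampled transitions after which the "Goal" is at most $\varepsilon$ with probability $7/8$. The symbol $\Theta$ means that no sampling algorithm does better by more than a constant factor. The lower bounds hold for $\alpha\le1/2$, $\varepsilon\le10^{-4}$ and $n\ge\varepsilon^{-3}$.

| Method | Condition | Complexity | Goal |
|---|---|---|---|
| MCMC [1] | SG, R | $O\left(\frac{\ln n}{\alpha\varepsilon^2}\right)$ | $\lVert y-\pi\rVert_2$ |
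| MCMC, by [4] and [9] | SG | $\frac{n}{\alpha\varepsilon^2}$, up to logarithms | $\lVert y-\pi\rVert_2$ |
| Theorems 2(a), 3(a) | SG, Seed | $\Theta\left(\frac{\ln n}{\alpha\varepsilon^2}\right)$ | $\rho_\infty(y)$ |
| Theorems 2(b), 3(b) | SG, Seed | $\Theta\left(\frac{\ln n}{\alpha\varepsilon^3\ln(1/\varepsilon)}\right)$ | $\rho_2(y)$ |
| Theorem 2(c) | SG, Seed, PL with $\gamma>2$ | $O\left(\frac{\ln n}{\alpha\varepsilon^2}\right)$ | $\lVert y-\pi\rVert_1$ |
| Theorem 3(c) | SG, Seed | $\Omega\left(\frac{n}{\alpha\varepsilon^2}\right)$ | $\lVert y-\pi\rVert_\infty$ |
| Theorem 3(d) | SG | $\Omega\left(\frac n\alpha\right)$ | $\rho_\infty(y)$ |

The conditions are these:

- *R-condition:* the chain is reversible, and $\max_i\ln(1/\pi_i)=O(\ln n)$.
- *Seed condition:* a page $o$ with $\pi_o\ge\varepsilon$ is known. Nothing is assumed about the links into $o$.
- *PL-condition* (power law): the $j$-th largest component of $\pi$ is at most $Aj^{-\gamma}$, with fixed $A$ and $\gamma>1$.

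The closest earlier results use eigenvalues only and lose a factor of order $n$. Jerison [4] bounds the mixing time by $O(n\alpha^{-1}\ln(2/\alpha))$ and shows that the factor $n$ is necessary. Seneta [6] bounds the condition number of $\pi$ by $n/\alpha$; see also Meyer [7]. Mehta and Schulman [5] bound the conductance of a doubly stochastic matrix from below by $\alpha/(35n)$ and show that a power of $n$ must be lost.

The usual way to avoid this loss is to change the definition of the gap. One can use a reversibilization of the chain (Fill [8]), the pseudo-spectral gap (Paulin [9]), or the singular values of $I-P$ (Chatterjee [10]). For hitting times, see also [11]. These gaps govern the averages of all functions, and they can be of order $1/n$ when $\alpha=1$. This happens in Example 1 below, by [10, Theorem 1.5].

Kemeny's constant of a chain observed on a subset is studied in [12]. Excursions from one state are used in [13] to estimate stationary probabilities. We know of no earlier bound on hitting times or ranking errors that holds for general non-reversible chains, uses only the eigenvalue gap and $\pi$, and is logarithmic in $n$.

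## 3. The spectral gap and hitting times

We begin with the obstruction.

**Example 1 (a winning streak chain, cf. [15]).** Let $Q_0$ be the deterministic chain $2\to3\to\dots\to n\to1\to1$. Put

$$G=(1-\eta)Q_0+\eta\mathbf 1e_2^\top,\qquad \eta=1/n .$$

On the quotient of $\mathbb R^n$ by the constant vectors, $G$ acts as $(1-\eta)Q_0$. So all nontrivial eigenvalues of $G$ vanish. Its stationary vector is

$$\pi_1=(1-\eta)^{n-1}\in[1/e,1/2],\qquad \pi_i=\eta(1-\eta)^{i-2}\quad(i\ge2).$$

A walk started at page 1 stays there for about $n$ steps. A shorter run finds the leading page but overestimates its PageRank at least twofold.

**Remark 3.** The same happens for the uniform-link matrices considered in [1]. Take Example 1 with $m$ pages, view it as a multigraph with $m$ links out of each page, and insert a new page into every link. The walk $\tilde P$ on the resulting simple digraph has $n=m+m^2$ states and eigenvalues $\pm1$ and $0$. Hence $P=(I+\tilde P)/2$ satisfies (SG) with $\alpha=1/2$, and $\min_i\pi_i=\Omega(1/n)$. Here $\pi_1\le1/4$. Yet during its first $o(\sqrt n)$ steps, the walk from page 1 is at page 1 with probability at least $1/2-o(1)$.

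In these examples the slow motion takes place between one heavy page and many light ones. The next theorem shows that it cannot take place between two heavy pages.

Let $m_{ab}$ be the expected time to reach $b$ from $a$, with $m_{aa}=0$. For $H\subseteq V=\{1,\dots,n\}$ put

$$w_{ab}=\pi_a\pi_b(m_{ab}+m_{ba}),\qquad \mathcal K(H)=\sum_{a,b\in H}\pi_a\pi_bm_{ab}=\sum_{\{a,b\}\subseteq H}w_{ab}.$$

The number $\mathcal K(V)$ is Kemeny's constant. The classical identity $\mathcal K(V)=\sum_{i\ge2}(1-\lambda_i)^{-1}$ gives $\mathcal K(H)\le n/\alpha$ for every $H$.

**Theorem 1.** *If $P$ is irreducible and $|1-\lambda_i|\ge\alpha$ for all $i\ge2$, then every set $H$ of $h\ge2$ states satisfies*

$$\mathcal K(H)\le\frac{112}{\alpha}\cdot\frac{h\ln n}{\ln h}.$$

*Conversely, for all $2\le h\le n$ and $0<\alpha\le1/2$ there are an irreducible $P$ satisfying (SG) and a set $H$ of size $h$ with $\mathcal K(H)\ge c\,h\ln n/(\alpha\ln h)$, where $c>0$ is an absolute constant.*

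For reversible chains the spectral theorem gives $\pi_b\sum_a\pi_am_{ab}\le1/\alpha$ for each $b$, and hence $\mathcal K(H)\le h/\alpha$. In Example 1 the first of these bounds fails by a factor of order $n$. By Theorem 1 the second can fail only by a factor of order $\ln n/\ln h$.

The two corollaries below hold under the assumptions of the upper bound in Theorem 1. From now on

$$W=224\,\alpha^{-1}\ln n .$$

**Corollary 1.** *For every page $a$, the $j$-th largest of the numbers $w_{ab}$, $b\ne a$, is at most $W/\ln(j+1)$. In particular $w_{ab}\le1.5W$, and*

$$m_{ab}+m_{ba}\le\frac{324\ln n}{\alpha\,\pi_a\pi_b}.$$

*Proof.* Apply Theorem 1 to the set consisting of $a$ and the $j$ pages with the largest $w_{ab}$, and use $j+1\le2j$. ∎

It is stressed in [1] that a small residual need not mean a small error, and that a loss of $\alpha^{-1}$ is to be expected. For the ranking of heavy pages this expectation is correct up to a factor $\ln n$.

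**Corollary 2.** *For every probability vector $p$ and all $a,b$,*

$$|p_a\pi_b-p_b\pi_a|\le\frac{162\ln n}{\alpha}\,\|P^\top p-p\|_1 .$$

*Consequently*

$$\rho_\infty(p)\le\frac{162\ln n}{\alpha}\cdot\frac{\|P^\top p-p\|_1}{\|p\|_\infty}.$$

*Proof.* We use hitting times as condition numbers, as in [16]. Put $g(x)=m_{xb}-m_{xa}$. The first-step equations, together with the fact that the mean return time to $b$ is $1/\pi_b$, give

$$(I-P)g=e_a/\pi_a-e_b/\pi_b .$$

The triangle inequality gives $-m_{ba}\le g\le m_{ab}$. The components of $p-P^\top p$ sum to zero, so

$$\left|\frac{p_a}{\pi_a}-\frac{p_b}{\pi_b}\right|=|\langle p-P^\top p,g\rangle|\le\frac{m_{ab}+m_{ba}}2\,\|P^\top p-p\|_1 .$$

Now use Corollary 1. For the second claim choose $a$ with $p_a=\|p\|_\infty$ and take $c=\pi_a/p_a$. ∎

**Remark 4.** Suppose each row of a stochastic matrix $P'$ is within $\delta$ in $l_1$ of the corresponding row of $P$. Then every stationary vector $\pi'$ of $P'$ satisfies $|\pi'_a\pi_b-\pi'_b\pi_a|\le162\,\delta\alpha^{-1}\ln n$. The bound of [6] gives order $\delta\alpha^{-1}n$ here.

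**Remark 5.** Corollary 2 also applies to deterministic methods. Let $p$ be the average of the first $T$ power iterates started from $e_o$, as in [17]. Its residual is at most $2/T$. Also $p_o\ge\pi_o$, because no starting point gives more expected visits to $o$ than $o$ itself. Hence $\rho_\infty(p)\le324\ln n/(\alpha\pi_oT)$.

## 4. The MCMC algorithm

Fix $q\in\{1,2,\infty\}$, a length $T$ and a confidence parameter $\sigma\in(0,1/2]$. No burn-in period is needed.

**Step 1. Initialization:** let $N$ be the least odd integer with $N\ge5\ln(1/\sigma)$.

**Step 2. Random walks:** run $N$ independent walks from the seed $o$. Let $X^i$ be the vector of visit counts of the $i$-th walk at times $0,\dots,T-1$.

**Step 3. Normalization:** put $y^i=X^i/\|X^i\|_q$.

**Step 4. Comparison:** for each $i$ find the least radius of a closed $l_q$-ball around $y^i$ that contains more than half of $y^1,\dots,y^N$.

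**Step 5. Answer:** output the vector $y=y^i$ with the smallest radius.

Steps 4 and 5 are the median rule of Nemirovski and Yudin [18]. The algorithm samples fewer than $NT$ transitions, and each $X^i$ has at most $T$ nonzero components.

**Theorem 2.** *Let $P$ be irreducible, with $|1-\lambda_i|\ge\alpha$ for $i\ge2$ and $0<\alpha\le1$. Let $0<\varepsilon\le1/2$ and $\pi_o\ge\varepsilon$. In each of the following cases, with probability at least $1-\sigma$,*

$$\rho_q(y)\le\bigl\|\,\|\pi\|_q\,y-\pi\bigr\|_q\le\varepsilon .$$

*(a) $q=\infty$ and $T\ge\dfrac{C\ln n}{\alpha\varepsilon^2}$.*

*(b) $q=2$ and $T\ge\dfrac{C\ln n}{\alpha\varepsilon^2\,\pi_{\max}\ln(e/\pi_{\max})}$, where $\pi_{\max}=\|\pi\|_\infty$. In particular, $T\ge\dfrac{C\ln n}{\alpha\varepsilon^3\ln(e/\varepsilon)}$ suffices.*

*(c) $q=1$, the PL-condition holds with $\gamma\ne2$, and $T\ge C\alpha^{-1}\varepsilon^{-\max\{2,\,\gamma/(\gamma-1)\}}\ln n$.*

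*The constant $C$ is absolute in (a) and (b), and depends only on $A$ and $\gamma$ in (c).*

**Remark 6.** In case (c) we have $\|\pi\|_1=1$, so the conclusion is $\|y-\pi\|_1\le\varepsilon$ with no unknown factor. Thus a seed and a power law with $\gamma>2$ restore the rate of [1] without reversibility, even in $l_1$.

## 5. Lower bounds

A *sampling algorithm* repeatedly names a page $i$ and receives an independent sample from the $i$-th row of $P$. It may be randomized and adaptive, and it need not follow a trajectory.

**Theorem 3.** *Let $0<\alpha\le1/2$, $0<\varepsilon\le10^{-4}$ and $0<\sigma\le1/8$. Suppose a sampling algorithm uses at most $T$ samples. Suppose it reaches its goal with probability at least $1-\sigma$ for every irreducible $n\times n$ matrix that satisfies (SG) and, in cases (a)–(c), has $\pi_1\ge\varepsilon$. Then, with an absolute constant $c>0$:*

*(a) for the goal $\rho_\infty(y)\le\varepsilon$ and $n\ge2^{16}$, we have $T\ge\dfrac{c\ln n\,\ln(1/\sigma)}{\alpha\varepsilon^2}$;*

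*(b) for the goal $\rho_2(y)\le\varepsilon$ and $n\ge\varepsilon^{-3}$, we have $T\ge\dfrac{c\ln n\,\ln(1/\sigma)}{\alpha\varepsilon^3\ln(1/\varepsilon)}$;*

*(c) for the goal $\|y-\pi\|_\infty\le\varepsilon$, we have $T\ge\dfrac{c\,n\ln(1/\sigma)}{\alpha\varepsilon^2}$, even under the promise that $\pi_1\ge1/e$ and $\min_i\pi_i\ge1/(3n)$;*

*(d) for the goal $\rho_\infty(y)\le1/10$ with no seed and $n\ge16$, we have $T\ge n/(100\alpha)$.*

Part (b) shows that the exponent 3 in Theorem 2(b) is a real cost of non-reversibility. The logarithmic factors come from the following construction, in which many light pages hide the slowness of $h$ pages from the spectrum.

**Lemma 1.** *Let $h\ge2$ and $n\ge h^{8\ell}$ be integers, where $\ell\ge2$ is real. Put*

$$d_1=1-\frac1{h\ell},\qquad d_2=\dots=d_h=1-\frac1\ell,\qquad d_i=0\quad(i>h).$$

*There is an irreducible stochastic $n\times n$ matrix $Q$ with $Q_{ii}=d_i$ and $Q_{i,i+1}=1-d_i$ for all $i<n$, whose nontrivial eigenvalues have modulus less than $1/2$.*

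**Remark 7.** Theorem 3 concerns general stochastic matrices and sampling access. It makes no claim about algorithms that read the entries of $P$ exactly. We have not tried to optimize any of the numerical constants.

## Appendix: Proofs of the theorems

We write $M_J$ for the principal submatrix of $M$ on the index set $J$. The determinant of the empty matrix is 1. We use the following standard facts about irreducible chains (see [14, Chapter 2]).

**(F1)** An excursion from $a$ has mean length $1/\pi_a$ and makes on average $\pi_b/\pi_a$ visits to $b$.

**(F2)** For $b\ne a$, the number of visits to $b$ before reaching $a$, starting from $b$, is geometric on $\{1,2,\dots\}$ with mean $\pi_b(m_{ab}+m_{ba})=w_{ab}/\pi_a$.

Put $L=I-P$ and $\Delta=\prod_{i\ge2}(1-\lambda_i)>0$. The adjugate of $L$ is $\Delta\mathbf1\pi^\top$, so $\det L_{V\setminus\{a\}}=\pi_a\Delta$. The mean in (F2) is the $(b,b)$ entry of $(L_{V\setminus\{a\}})^{-1}$. Cramer's rule therefore gives

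$$\det L_{V\setminus\{a,b\}}=w_{ab}\Delta. \tag{1}$$

### A.1. The upper bound in Theorem 1

The idea is to count closed walks. The gap says that the closed walks of each length $k\gg\alpha^{-1}\ln n$ have total weight about 1. Two heavy pages that rarely communicate would each contribute about that much. The factorization of a determinant over first returns, used below, is standard in the theory of loop measures [19, Chapter 9].

We first show that many short returns force many longer ones.

**Lemma 2.** *Let $F(z)=\sum_{k\ge1}f_kz^k$ with $f_k\ge0$ and $F(1)\le1$. Write $zF'(z)/(1-F(z))=\sum_{k\ge1}c_kz^k$. For every integer $K\ge1$ and every $\theta>0$,*

$$\sum_{k\le K}c_k\le\frac1\theta+e^{3K\theta}\sum_{K<k\le3K}c_k .$$

*Proof.* Deleting the terms of $F$ of degree above $K$ does not change $c_1,\dots,c_K$ and does not increase the other $c_k$. So we may assume that $F$ is a nonzero polynomial of degree at most $K$.

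If $F(e^\theta)\le1$, then $F(1)+\theta F'(1)\le1$. Hence $\sum_kc_k=F'(1)/(1-F(1))\le1/\theta$.

Otherwise $F(v)=1$ for some $v\in[1,e^\theta)$. Consider the renewal process whose steps have law $(f_kv^k)$. The number $c_kv^k$ is the expected length of the step ending at time $k$, counted as zero if no step ends there. Thus $\sum_{k\le t}c_kv^k$ is the expectation of the last renewal time not exceeding $t$, and it lies in $(t-K,t]$. Taking $t=K$ and $t=3K$ gives

$$\sum_{k\le K}c_k\le K\le\sum_{K<k\le3K}c_kv^k\le e^{3K\theta}\sum_{K<k\le3K}c_k .\qquad∎$$

*Reduction to a constant gap.* Put

$$R=\alpha\bigl((1+\alpha)I-P\bigr)^{-1}=\sum_{t\ge0}\frac{\alpha}{(1+\alpha)^{t+1}}P^t .$$

This is an irreducible stochastic matrix with stationary vector $\pi$. It describes the chain $P$ observed after independent geometric intervals of mean $1/\alpha$. By Wald's identity, the hitting times of $P$ are at most $1/\alpha$ times those of $R$. It remains to prove $\mathcal K_R(H)\le112\,h\ln n/\ln h$. In the rest of A.1, $L$, $\Delta$ and $w_{ab}$ refer to $R$.

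The nontrivial eigenvalues of $R$ are $\alpha/(\alpha+1-\lambda_i)$. Their moduli are at most $2^{-1/2}$, because $\operatorname{Re}(1-\lambda_i)\ge0$ and $|1-\lambda_i|\ge\alpha$. With $K=\lceil2\log_2n\rceil\le4\ln n$ we obtain

$$\operatorname{tr}R^k\le1+2^{-(k-K)/2}. \tag{2}$$

*Closed walks through $H$.* Let $U=V\setminus H$. For $0\le z<1$ put

$$D(z)=\frac{\det(I-zR)}{\det(I-zR_U)}=\exp\Bigl(-\sum_{k\ge1}\frac{N_kz^k}{k}\Bigr),$$

where $N_k=\operatorname{tr}R^k-\operatorname{tr}(R_U)^k\le\operatorname{tr}R^k$.

Write $H=\{a_1,\dots,a_h\}$ and $V_i=V\setminus\{a_1,\dots,a_i\}$. Let $F_i$ be the generating function of the first return time to $a_i$ for the chain killed outside $V_{i-1}$. Computing the $(a_i,a_i)$ entry of $(I-zR_{V_{i-1}})^{-1}$ in two ways gives

$$\frac1{1-F_i(z)}=\frac{\det(I-zR_{V_i})}{\det(I-zR_{V_{i-1}})}.$$

Hence $D=\prod_i(1-F_i)$ and $\sum_kN_kz^k=\sum_izF_i'/(1-F_i)$.

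Apply Lemma 2 to each $F_i$ with $\theta=(\ln h)/(6K)$, and add the results. By (2), $N_k\le2$ for $k>K$. Since $\ln h\le\frac34\sqrt h$, we get

$$\sum_{k\le K}N_k\le\frac{6hK}{\ln h}+4K\sqrt h\le\frac{9hK}{\ln h}.$$

Also, by (2), $\sum_{k>K}(N_k-1)_+<3\le hK/\ln h$. Therefore

$$\sum_{k\ge1}(N_k-1)_+\le B:=\frac{10hK}{\ln h}.$$

For $0<z<x<1$ it follows that

$$\ln\frac{D(z)}{1-z}-\ln\frac{D(x)}{1-x}=\sum_{k\ge1}(N_k-1)\frac{x^k-z^k}{k}\le B(1-z).$$

As $x\to1$, the ratio $D(x)/(1-x)$ tends to $\Delta/\det L_U$. Here $\det L_U>0$ by irreducibility. Thus

$$D(z)\det L_U\le\Delta(1-z)e^{B(1-z)}. \tag{3}$$

*A lower bound for $D$.* By Schur's formula $D(z)=\det(I-M(z))$, where, in block notation,

$$M(z)=zR_H+z^2R_{HU}(I-zR_U)^{-1}R_{UH}.$$

The matrix $M(1)$ is stochastic, since it describes the chain observed on $H$. Moreover $0\le M(z)\le zM(1)$ entrywise.

On nonnegative matrices of spectral radius below 1, the function $\det(I-M)=\exp(-\sum_k\operatorname{tr}M^k/k)$ is nonincreasing in each entry. Put $z=1/(1+s)$ with $s>0$, and let $I^H$ be the diagonal indicator matrix of $H$. Using Schur's formula again,

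$$D(z)\det L_U\ge\det(I-zM(1))\det L_U=z^h\det(L+sI^H)=z^h\sum_{J\subseteq H}s^{|J|}\det L_{V\setminus J}.$$

All principal minors of $L$ are nonnegative. Keeping only the terms with $|J|=2$ and using (1), we obtain

$$D(z)\det L_U\ge z^hs^2\Delta\,\mathcal K_R(H). \tag{4}$$

Since $1-z\le s$ and $z^{-h}\le e^{sh}$, inequalities (3) and (4) give $\mathcal K_R(H)\le e^{s(B+h)}/s$. With $s=1/(B+h)$,

$$\mathcal K_R(H)\le e(B+h)\le41e\,\frac{h\ln n}{\ln h}\le112\,\frac{h\ln n}{\ln h}.\qquad∎$$

The converse part of Theorem 1 is proved in A.4.

### A.2. Proof of Theorem 2

Let $a$ be a page with the largest PageRank, so that $\pi_a\ge\varepsilon$. Run the chain from $a$. Let $\xi_1,\xi_2,\dots$ be the vectors of visit counts of its successive excursions, each containing one visit to $a$. They are independent and identically distributed. By (F1),

$$S_k=\pi_a(\xi_1+\dots+\xi_k)-k\pi$$

is a random walk with mean zero.

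**Lemma 3.** *Suppose an integer $k\ge30W/\varepsilon$ satisfies $E\|S_k\|_q\le k\varepsilon/2000$, and let $T\ge40k/\pi_a$. Then, with probability at least $0.85$, the vector $X$ of visit counts of a walk of length $T$ from $o$ satisfies $\|cX-\pi\|_q\le\varepsilon/6$ for some $c>0$.*

*Proof.* For the chain started at $a$, let $Y_t$ count the visits at times $0,\dots,t-1$. Let $J_t$ be the number of returns to $a$ at times $1,\dots,t$, and let $\tau$ be the hitting time of $o$. By the strong Markov property we may take $X=Y_{\tau+T}-Y_\tau$.

Coordinatewise, $S_{J_t}\le\pi_aY_t-J_t\pi\le S_{J_t+1}+\pi$. Hence

$$\|\pi_aY_t-J_t\pi\|_q\le\|S_{J_t}\|_q+\|S_{J_t+1}\|_q+1. \tag{5}$$

Put $u=\varepsilon/50$. Each of the following three events fails with probability at most $1/20$.

1. *$\|S_j\|_q\le u\max\{j,k\}$ for all $j$.* Apply Doob's maximal inequality to the submartingale $\|S_j\|_q$, $j\le k$, and to the reversed submartingale $\|S_j\|_q/j$, $j\ge k$. Each application bounds the failure probability by $E\|S_k\|_q/(ku)\le1/40$.
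2. *$J_\tau\le k$.* This is trivial if $o=a$. Otherwise, by (F1) and (F2), an excursion visits $o$ with probability $\pi_o/w_{ao}$. So $EJ_\tau\le w_{ao}/\pi_o\le1.5W/\varepsilon$, and Markov's inequality applies.
3. *$J_T\ge2k$.* The first $2k$ excursions have mean total length $2k/\pi_a\le T/20$.

Suppose all three events hold. Put $j=J_{\tau+T}$, so that $j\ge2k$ and $j-J_\tau\ge j/2$. Applying (5) at times $\tau$ and $\tau+T$ gives

$$\|\pi_aX-(j-J_\tau)\pi\|_q\le u(2j+1)+u(2k+1)+2\le4uj+2 .$$

After division by $j-J_\tau$, the right side is at most $8u+2/k$. This is at most $\varepsilon/6$, because $W\ge155$. ∎

We now find a suitable $k$ for each norm. Note that $S_k(a)=0$. For $b\ne a$ put $\zeta=\pi_a\xi_1(b)$. Then $E\zeta=\pi_b$. Conditionally on being positive, $\xi_1(b)$ is geometric with mean $w_{ab}/\pi_a$. A geometric variable with mean $g$ has $j$-th moment at most $j!\,g^j$. Consequently

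$$E\zeta^j\le j!\,\pi_bw_{ab}^{j-1},\qquad ES_k(b)^2\le2k\pi_bw_{ab}. \tag{6}$$

*Case (a).* For $|\lambda|\le1/(2w_{ab})$, the moment bounds (6) give

$$Ee^{\lambda\zeta}\le1+\lambda\pi_b+2\lambda^2\pi_bw_{ab},\qquad Ee^{\lambda S_k(b)}\le\exp(2k\lambda^2\pi_aw_{ab}).$$

Optimizing over $\lambda$ in Chernoff's bound,

$$\Pr\bigl(|S_k(b)|\ge x\bigr)\le2\exp\Bigl(-\frac1{w_{ab}}\min\Bigl\{\frac{x^2}{8k\pi_a},\frac x4\Bigr\}\Bigr).$$

Put $x_0=\sqrt{8k\pi_aW}+4W$. For $x=tx_0$ with $t\ge2$, the minimum is at least $tW$. By Corollary 1,

$$\Pr\bigl(\|S_k\|_\infty\ge tx_0\bigr)\le2\sum_{j\ge1}(j+1)^{-t}\le2^{3-t}.$$

It is the denominator $\ln h$ in Theorem 1 that makes this sum converge. Integration gives $E\|S_k\|_\infty\le5x_0$. Since $\pi_a\ge\varepsilon$, Lemma 3 applies with $k=\lceil C_1W\pi_a/\varepsilon^2\rceil$ for a large constant $C_1$. The required length is $40k/\pi_a=O(W/\varepsilon^2)$.

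*Case (b).* Separate the $m=\lfloor\pi_a^{-1/2}\rfloor$ pages with the largest $w_{ab}$ from the others. Corollary 1 gives

$$\sum_{b\ne a}\pi_bw_{ab}\le1.5W\sqrt{\pi_a}+\frac W{\ln(m+2)}\le\frac{6W}{\ln(e/\pi_a)}.$$

By (6), $E\|S_k\|_2^2\le12kW/\ln(e/\pi_a)$. Take $k=\lceil C_1W/(\varepsilon^2\ln(e/\pi_a))\rceil$. The condition $k\ge30W/\varepsilon$ holds because $\varepsilon\ln(e/\pi_a)\le\varepsilon\ln(e/\varepsilon)\le1$. So Lemma 3 applies with the stated $T$. The second form of the bound follows because $x\ln(e/x)$ increases on $(0,1]$.

*Case (c).* Here the constants depend on $A$ and $\gamma$. For every $m\ge1$ we have $1\le m\pi_a+Am^{1-\gamma}/(\gamma-1)$, so $\pi_a$ is bounded below by a positive constant. By (6) and the trivial bound $E|S_k(b)|\le2k\pi_b$,

$$\frac{E\|S_k\|_1}{k}\le\sum_{j\ge1}\min\Bigl\{2Aj^{-\gamma},\ \sqrt{3AW/k}\;j^{-\gamma/2}\Bigr\}.$$

For $\gamma>2$ this is $O((W/k)^{1/2})$. For $1<\gamma<2$ and $k\ge W$, splitting the sum at $j=(k/W)^{1/\gamma}$ gives $O((W/k)^{1-1/\gamma})$. So Lemma 3 applies with $k=\lceil C_1W\varepsilon^{-\max\{2,\gamma/(\gamma-1)\}}\rceil$.

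*The median rule.* For nonzero vectors in any norm,

$$\Bigl\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Bigr\|\le\frac{2\|x-x'\|}{\|x'\|}.$$

So each $y^i$ lies within $r=\varepsilon/(3\|\pi\|_q)$ of $\pi/\|\pi\|_q$ with probability at least $0.85$. Call such a vector good. By Hoeffding's inequality, more than half of the vectors are good except with probability $e^{-0.245N}\le\sigma$.

In that case the radius chosen in Step 5 is at most $2r$, and the chosen ball contains a good vector. Therefore $\bigl\|y-\pi/\|\pi\|_q\bigr\|_q\le3r$, which is the claim. ∎

### A.3. Proof of Lemma 1

We first choose the characteristic polynomial and then solve for the last row of $Q$. Using many extra states to realize spectral data by a nonnegative matrix is in the spirit of Boyle and Handelman [20].

*The polynomial.* Put $p_k=\sum_{i\le h}d_i^k$ and $b_k=\min\{1,p_k\}$. For $k\ge M=\lceil3\ell\ln h\rceil$ we have $p_k\le e^{-1/h}+h^{-2}\le1$. Hence

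$$\Psi(z)=\exp\Bigl(-\sum_{k\ge1}(p_k-b_k)\frac{z^k}k\Bigr)$$

is the exponential of a polynomial. For $|z|\le4$ this polynomial has modulus at most $\Phi=h4^M$. Also $3\Phi+1\le13h^{1+4.2\ell}\le n$.

Let $g$ be the Taylor polynomial of $\Psi$ up to degree $n-1$. By Cauchy's estimates on $|z|=4$, for $|z|\le2$,

$$|\Psi(z)-g(z)|\le e^\Phi2^{-(n-1)}<e^{-\Phi}\le|\Psi(z)|.$$

So $g$ has no zeros in $|z|\le2$. Thus $\tilde g(x)=x^{n-1}g(1/x)$ is a real monic polynomial of degree $n-1$ with all roots in $|x|<1/2$. Put $f(x)=(x-1)\tilde g(x)$.

Expand $f$ in the Newton basis $\omega_j(x)=\prod_{i<j}(x-d_i)$:

$$f=\omega_{n+1}-\sum_{j=1}^nc_j\omega_j. \tag{7}$$

*The coefficients $c_1,\dots,c_h$ are positive.* For $0\le r<h$, the number $-c_{r+1}$ is the divided difference $f[d_1,\dots,d_{r+1}]$. It equals $f^{(r)}(x)/r!$ for some $x\in[1/2,d_1]$. For $r=0$ this is negative, since $x<1$ and $\tilde g(x)>0$.

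Let $r\ge1$. By the Gauss–Lucas theorem, the $n-r$ roots $\mu$ of $\tilde g^{(r-1)}$ satisfy $|\mu|<x$. Hence $\tilde g^{(r-1)}(x)>0$ and

$$\frac{\tilde g^{(r)}(x)}{\tilde g^{(r-1)}(x)}=\sum_\mu\operatorname{Re}\frac1{x-\mu}\ge\frac{n-r}2 .$$

Since $n>2h^2\ell+h$, it follows that

$$f^{(r)}(x)=(x-1)\tilde g^{(r)}(x)+r\tilde g^{(r-1)}(x)\le\Bigl(r-\frac{n-r}{2h\ell}\Bigr)\tilde g^{(r-1)}(x)<0 .$$

*The other coefficients are nonnegative.* Divide (7) by $\omega_{n+1}(x)$ and put $z=1/x$:

$$\frac{(1-z)g(z)}{\prod_{i\le h}(1-d_iz)}=1-\sum_{k=1}^{n-h}c_{n+1-k}z^k+O(z^{n-h+1}).$$

We have $g=\Psi+O(z^n)$, and

$$\frac{\Psi(z)}{\prod_{i\le h}(1-d_iz)}=\exp\Bigl(\sum_{k\ge1}b_k\frac{z^k}k\Bigr)=:\sum_{k\ge0}u_kz^k,\qquad u_k\ge0 .$$

Hence $c_{n+1-k}=u_{k-1}-u_k$ for $1\le k\le n-h$. Since $1\ge b_1\ge b_2\ge\cdots$,

$$ku_k=\sum_{j=1}^kb_ju_{k-j}\le u_{k-1}+\sum_{j=1}^{k-1}b_ju_{k-1-j}=ku_{k-1}.$$

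So these coefficients are nonnegative. This monotonicity argument is familiar for discrete self-decomposable laws [21].

*The matrix.* Put $Q_{nj}=c_j\omega_j(1)/\omega_n(1)\ge0$. These numbers sum to 1, because $f(1)=0$ and $d_n=0$. Since $Q_{n1}>0$, the matrix $Q$ is irreducible.

The polynomials $\varphi_j=\omega_j/\omega_j(1)$, $j\le n$, satisfy $x\varphi_i\equiv\sum_jQ_{ij}\varphi_j\pmod f$ for every $i\le n$. So $Q$ represents multiplication by $x$ in $\mathbb R[x]/(f)$, and its characteristic polynomial is $f$. ∎

### A.4. Proof of Theorem 3 and of the converse in Theorem 1

*A family of chains.* Let $h\ge2$. We use one of two base matrices:

- If $n\ge h^{16}$, take $\ell=\ln n/(8\ln h)$ and the matrix $Q$ of Lemma 1.
- If $2h^{3/2}+1\le n<h^{16}$, take $\ell=1$ and the matrix $Q=Q_0$ of Example 1.

Put $\eta=1/(h\ell)$. For $0<\beta<1$ define

$$G_\beta=(1-\eta)Q+\eta\mathbf1\bigl(\beta e_1+(1-\beta)e_2\bigr)^\top,\qquad P_\beta=(1-2\alpha)I+2\alpha G_\beta .$$

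These matrices are irreducible. Teleportation multiplies the nontrivial eigenvalues by $1-\eta$ (see [3] or Example 1), so $P_\beta$ satisfies (SG).

The stationary vector of $P_\beta$ is the law of the final position of the chain $Q$, started from $\beta e_1+(1-\beta)e_2$ and stopped with probability $\eta$ before each step. Let $v$ be this law for the start at page 2.

A walk from page 1 stops before leaving it with probability $\kappa$, and otherwise moves to page 2. Here $\kappa=1/(2-\eta)$ for the first base matrix and $\kappa=1$ for the second. Hence

$$\pi=te_1+(1-t)v,\qquad t=\kappa\beta,\qquad \tfrac12\le\kappa\le1. \tag{8}$$

Write $\Sigma(y)=y_2+\dots+y_h$. It takes at least $n-1$ steps to go from page 2 to page 1. A walk that enters one of the pages $2,\dots,h$ stops before leaving it with probability $\eta/(\eta+(1-\eta)/\ell)\ge1/(h+1)$. Therefore

$$v_1\le(1-\eta)^{n-1}\le\frac{h\ell}{n-1}\le\frac1{2\sqrt h},\qquad \Sigma(v)\ge1-\Bigl(\frac h{h+1}\Bigr)^{h-1}\ge\frac13. \tag{9}$$

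In particular $\Sigma(\pi)\ge1/5$ whenever $t\le1/3$.

*The converse in Theorem 1.* Let $H=\{1,\dots,h\}$. If $n\ge h^{16}$, take $P=P_{1/3}$. For $b\in H$ we have $1-P_{bb}\le3\alpha/\ell$. By (F2), $w_{ab}\ge\pi_a\ell/(3\alpha)$ for every $a\ne b$. Hence

$$\mathcal K(H)\ge\frac{(h-1)\pi(H)\ell}{6\alpha}\ge\frac{(h-1)\ln n}{240\,\alpha\ln h}.$$

If $n<h^{16}$, take $P=(1-\alpha)I+\alpha\mathbf1\pi^\top$ with any positive $\pi$ such that $\pi(H)\ge1/2$. Then $m_{ab}=1/(\alpha\pi_b)$ for $a\ne b$, so $\mathcal K(H)\ge(h-1)/(2\alpha)$. This suffices, because $\ln n/\ln h<16$. ∎

*A testing bound.* Suppose that corresponding rows of two matrices have Kullback–Leibler divergence at most $d$. By the chain rule, the records of $T$ adaptive samples have divergence at most $Td$. By the Bretagnolle–Huber inequality [22, Section 2.4], the two error probabilities of any test sum to at least $\frac12e^{-Td}$. So a test with both errors at most $\sigma\le1/8$ requires

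$$T\ge\frac{\ln(1/\sigma)}{3d}. \tag{10}$$

*Parts (a) and (b).* Take $h=2$ in (a) and $h=\lfloor(1500\varepsilon)^{-2}\rfloor$ in (b). In both cases $\varepsilon\sqrt h\le1/1500$. The assumptions on $n$ ensure that the family is defined, and in (a) the first base matrix is used. Consider the two chains with

$$t=\frac1{4\sqrt h},\qquad t'=t+125\varepsilon\le\frac1{3\sqrt h}.$$

Both have $\pi_1\ge\varepsilon$. By (8) and (9), the ratio

$$r=\frac{\pi_1}{\Sigma(\pi)}=\frac1{\Sigma(v)}\Bigl(\frac t{1-t}+v_1\Bigr)$$

is at most $5/\sqrt h$ for both chains, and its two values differ by at least $125\varepsilon$.

If $y$ meets the goal, then for some $c\ge0$ we have $|cy_1-\pi_1|\le\varepsilon$ and $|c\Sigma(y)-\Sigma(\pi)|\le\varepsilon\sqrt h$. So $c\Sigma(y)\ge1/10$, and

$$\Bigl|\frac{y_1}{\Sigma(y)}-r\Bigr|\le10\bigl(\varepsilon+r\varepsilon\sqrt h\bigr)\le60\varepsilon .$$

The algorithm therefore distinguishes the two chains.

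A sample depends on $\beta$ only when a teleportation occurs, and this has probability $2\alpha\eta$. By the data processing inequality and the $\chi^2$ bound on the divergence, we may take

$$d=2\alpha\eta\,\frac{(\beta'-\beta)^2}{\beta(1-\beta)}=O\Bigl(\frac{\alpha\varepsilon^2}{\ell\sqrt h}\Bigr).$$

By (10), $T=\Omega\bigl(\ell\sqrt h\,\alpha^{-1}\varepsilon^{-2}\ln(1/\sigma)\bigr)$. For both base matrices $\ell\ge\ln n/(16\ln h)$. Substituting the values of $h$ proves (a) and (b).

*Part (c).* Take $P=(1-2\alpha)I+2\alpha G$ with $G$ from Example 1, once with $\eta=1/n$ and once with $\eta'=(1-6\varepsilon)/n$. Both chains satisfy (SG) and the promise. By convexity,

$$(1-\eta')^{n-1}-(1-\eta)^{n-1}\ge6\varepsilon(1-1/n)^{n-1}>2\varepsilon ,$$

so the algorithm distinguishes them. We may take

$$d=\frac{2\alpha(\eta-\eta')^2}{\eta(1-\eta)}=O\Bigl(\frac{\alpha\varepsilon^2}{n}\Bigr),$$

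and (10) gives the claim.

*Part (d).* Take the first chain of part (c), and permute the names of all pages except page 2 uniformly at random. The cycle $2\to3\to\dots\to n\to1\to2$ becomes a uniformly random cyclic permutation $s$, and the heavy page becomes $s^{-1}(2)$. If $\rho_\infty(y)\le1/10$, the largest component of $y$ identifies this page.

A sample at page $i$ can be simulated as follows. Return $i$ with probability $1-2\alpha$, and return page 2 with probability $2\alpha\eta$. Otherwise look up $s(i)$, and return $s(i)$ if $s(i)\ne2$ and $i$ if $s(i)=2$. Count the final answer as one more lookup. A successful algorithm must then make a lookup whose result is 2.

After $j$ unsuccessful lookups at distinct pages, the known arcs form $n-j$ paths, including single pages, whose cyclic order is uniformly random. So the next lookup succeeds with probability at most $1/(n-j-1)$. The first $\lfloor n/4\rfloor$ lookups therefore succeed with probability at most $1/3$.

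If $T<n/(100\alpha)$, the simulation makes at most $n/50$ lookups on average. By Markov's inequality, it makes more than $n/4-1\ge3n/16$ lookups with probability below $1/6$. The success probability, averaged over the relabeling, is then below $1/2$. This contradicts the assumption. ∎
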